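\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\Ab}{\bar{\mathcal A}}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\HH}{\mathsf H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Mem}{\mathrm{Mem}}

\title{How Much Memorization Forget-Only Unlearning Needs}
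\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forget-only unlearner sees only the trained model and the examples to delete. Radi\'c, Singhal and Sanyal showed that the model must then memorize information about its training set. Their lower bound is a sum of conditional entropies minus a penalty for every deletion request. We replace it with a bound that is tight for every deterministic learner and every finitely supported distribution of datasets. The relevant quantity is the entropy $\HH$ of a graph that joins two datasets when a common deletion gives them different retrained models. If the trained model is deterministic, the least memorization is $\HH$ up to an additive logarithmic term, for every unlearning parameter below a sharp threshold. There is no penalty. Randomizing the trained model saves at most a factor logarithmic in the number of requests, and the hard-margin SVM attains this factor. The earlier entropy sum never exceeds $\HH$. For $m$ deletions from $n$ examples, it can be at most one bit while $\HH$ is at least $\binom nm-1$ bits. Our bounds also cover continuous model spaces, with a dimension-free characterization under Gaussian noise.
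\end{abstract}

\section{Introduction}

The owner of a trained model may be asked to remove some of its training examples long after training has ended. Machine unlearning seeks to do this with nearly the same outcome as retraining \citep{cao}. The task is hardest when the rest of the data is no longer available, because everything needed for the deletion must already be in the model.

\citet{rss} study this \emph{forget-only} setting. Training on a random dataset $S$ produces a model $M$. Given $M$ and a request $U\subseteq S$, the unlearner must match, up to R\'enyi divergence $\eps$, a noisy version of the model retrained on $S\setminus U$. Their main theorem concerns requests $U_1,\dots,U_K$, taken in any order, with retrained models $W_1,\dots,W_K$ in a finite space $\W$. It states that
\begin{equation}\label{eq:rss}
I(M;S)\ \ge\ \Lambda-K\,\Phi_{|\W|}(\bar\beta),
\qquad
\Lambda:=\sum_{i=1}^K H(W_i\mid W_{<i},U_{\le i}).
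\end{equation}
Here $\bar\beta$ bounds the probability of missing the retrained model, and $\Phi$ is the Fano penalty in \eqref{eq:fano}. The penalty grows with the number of requests and with the model space, and no upper bound accompanies \eqref{eq:rss}. We therefore ask:

\begin{question}
For a given learner, how much memorization is both necessary and sufficient for forget-only unlearning?
\end{question}

The sum $\Lambda$ is not the answer. Conditioning on earlier requests reveals examples that the unlearner never sees together, and two requests can already reveal the whole dataset. In Section~\ref{sec:entropy} we treat all requests at once. Join two datasets if they share a request for which their retrained models differ, and let $\HH$ be the K\"orner entropy of this graph. We show that $\Lambda\le\HH$ always, and that the gap can be as large as one bit against $\binom nm-1$ bits. Exact unlearning needs precisely $\HH$, which raises a second question.

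\begin{question}
How much memorization can approximate unlearning save?
\end{question}

One might expect each request to save something, as the penalty in \eqref{eq:rss} allows. In Section~\ref{sec:mem} we show that the answer depends on whether $M$ is randomized.

\begin{theorem}[Informal]
Fix a deterministic learner, a finitely supported distribution of $S$, and $K$ admissible requests per dataset. Suppose the unlearning guarantee forces the retrained model to be recovered with probability at least $1-\beta$, for a constant $\beta<1/2$. Over deterministic trained models and over all trained models, respectively,
\[
\HH\le\min I(M;S)\le\HH+\log(1+\HH)+1
\qquad\text{and}\qquad
\frac{\HH-O(1)}{O(\log 2K)}\le\min I(M;S)\le\HH .
\]
Neither the threshold $1/2$ nor the order of the factor $\log 2K$ can be improved.
\end{theorem}

The full theorem covers metric model spaces, nearly deterministic learners, and all values of $\eps$. Under the hypotheses of \eqref{eq:rss} with $\bar\beta<1/3$, it removes the dependence of the penalty on both $K$ and $|\W|$ (Corollary~\ref{cor:main}). For thresholds it gives the exact optimal memorization. For the hard-margin SVM it shows that a deterministic model may have to hold the entire dataset, while a randomized one needs only a constant number of bits per example.

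Apart from \citet{rss}, the closest work is that of \citet{cher}, who bound the space needed for unlearning through combinatorial dimensions of the hypothesis class. Our bounds match for each individual learner and distribution. The graph and its entropy come from zero-error source coding, as we explain in Section~\ref{sec:related}.

\section{Preliminaries}

\noindent\textbf{Datasets and deletion requests.}
A dataset is a multiset of $n$ examples. If positions matter, we count them as part of the examples. The dataset $S$ is drawn from a distribution $\cP$. A \emph{request family} consists of maps $U_1,\dots,U_K$ with $U_i(s)\subseteq s$, and $\R(s)$ is the set of their values at $s$. The \emph{full family} lists all subsets of size at most $m$, so that $K=\sum_{j\le m}\binom nj$. The model space $\W$ is a complete separable metric space with closed balls $B_r(w)$. All other spaces are standard Borel, and all maps are measurable. Logarithms are natural and $h$ is the binary entropy. For $q\ge2$, put
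\begin{equation}\label{eq:fano}
\Phi_q(b):=h(\tilde b)+\tilde b\log(q-1),\qquad \tilde b:=\min\{b,1-1/q\}.
\end{equation}
This function is nondecreasing in $b$.

\medskip\noindent\textbf{Learning and forget-only unlearning.}
Fix a learner $\A$ with outputs in $\W$. A \emph{scheme} has three possibly randomized parts: a training map $s\mapsto M$, an unlearner $\Ab(M,u)\in\W$, and an empty-request map $\mathcal E:\W\to\W$. Given $S=s$, let $T_{s,u}$ be the law of $\Ab(M,u)$. Let $Q_{s,u}$ be the \emph{reference law}, that of $\mathcal E(\A(s\setminus u))$. The general theorem of \citet{rss} has $M=\A(S)$ and $\mathcal E=\Ab(\cdot,\emptyset)$, while their examples let $M$ carry additional state. Both are schemes in our sense.

\medskip\noindent\textbf{R\'enyi unlearning.}
Fix $\alpha>1$ and $0\le\eps<\infty$. Let $D_\alpha$ be the R\'enyi divergence of order $\alpha$, and let $d_\alpha(T,Q):=\max\{D_\alpha(T\|Q),D_\alpha(Q\|T)\}$.

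\begin{definition}[R\'enyi unlearning]
A scheme is $(\alpha,\eps)$-RU if $d_\alpha(T_{s,u},Q_{s,u})\le\eps$ for all $s$ and all $u\in\R(s)$.
\end{definition}

\begin{definition}[Utility]
Fix \emph{targets} $w(s,u)\in\W$. For $r\ge0$ and $0\le\eta<1$, a scheme has $(r,\eta)$-utility if $Q_{s,u}(B_r(w(s,u)))\ge1-\eta$ for all $s$ and all $u\in\R(s)$.
\end{definition}

For a deterministic learner the target is always $\A(s\setminus u)$, and the $\Gamma$-utility of \citet{rss} gives $\eta=\Gamma(r)$. For a randomized learner with finite $\W$, they let $\Delta_\A$ be the largest probability that two independent runs on $s\setminus u$ differ, over $|u|\le m$. A mode of $\A(s\setminus u)$ then has probability at least $1-\Delta_\A$. Taking it as the target gives $(0,\eta)$-utility with $\eta=\Gamma(0)+\Delta_\A$. In this notation, the error in \eqref{eq:rss} is
\[
\bar\beta=\min\{1,(e^\eps\eta)^\gamma\},\qquad\gamma:=(\alpha-1)/\alpha .
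\]
We assume that the targets lie almost surely in a countable set $\W_0$. This is automatic if $\W$ is finite or $\cP$ is discrete.

We use a sharper error bound. Write $\delta(b,a):=d_\alpha(\Ber(b),\Ber(a))$ and define the \emph{recovery error}
\[
\beta:=\max\{b\in[\eta,1]:\delta(b,\eta)\le\eps\}.
\]

\begin{lemma}\label{lem:beta}
Every $(\alpha,\eps)$-RU scheme with $(r,\eta)$-utility has $T_{s,u}(B_r(w(s,u)))\ge1-\beta$ for all $u\in\R(s)$. Moreover, $\beta\le\bar\beta$ and $1-\beta\ge e^{-\eps}(1-\eta)^{1/\gamma}>0$.
\end{lemma}

Note that $\beta<1/2$ exactly when $\eta<1/2$ and $\eps<\delta(1/2,\eta)$. We write $\Mem$ for the infimum of $I(M;S)$ over $(\alpha,\eps)$-RU schemes with $(0,\eta)$-utility. We write $\Mem_{\det}$ for the same infimum when $M$ is a deterministic function of $S$. The unlearner may be randomized in both cases.

\section{The Entropy of Shared Deletions}\label{sec:entropy}

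Once its randomness is fixed, a trained model acts as a table of answers to requests. Memorization is needed when no single table is correct for many datasets.

\begin{definition}[Deletion entropy]
A \emph{table} is a map $F$ from requests to $\W$. It \emph{$r$-serves} $s$ if $F(u)\in B_r(w(s,u))$ for every $u\in\R(s)$. An \emph{$r$-certificate} is a positive function $a$ on datasets, with $\log a$ bounded, such that
\[
\E\big[a(S)\,\one\{F\text{ $r$-serves }S\}\big]\le1\qquad\text{for every table }F.
\]
The \emph{deletion entropy} is $\HH_r:=\sup_a\E\log a(S)$, the supremum being over $r$-certificates.
\end{definition}

For example, if every table $r$-serves $S$ with probability at most $p$, then $\HH_r\ge\log(1/p)$.

\begin{proposition}\label{pp:entropy}
\begin{enumerate}
\item[(a)] With $W_i=w(S,U_i)$, we have $\Lambda\le\HH_0$ for every ordering of the requests.
\item[(b)] If $\cP$ is finitely supported, then
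\[
\HH_r=\min_\nu\ \E\Big[\log\frac1{\nu\{F:F\text{ $r$-serves }S\}}\Big],
\]
where $\nu$ ranges over finitely supported distributions on tables.
\end{enumerate}
\end{proposition}

Define the \emph{shared-deletion graph} on the support of $\cP$ by joining $s$ and $s'$ if $w(s,u)\ne w(s',u)$ for some $u\in\R(s)\cap\R(s')$. A finite set of datasets is $0$-served by one table exactly when it is independent in this graph. Part (b) thus identifies $\HH_0$ with the graph entropy of \citet{korner}, in the form given by \citet{cklms}. The edges are the obstructions behind the impossibility theorem of \citet{rss}, so a single object accounts for both of their theorems.

The inequality in (a) can be very loose.

\begin{proposition}[Separation]\label{pp:gap}
Let $m\ge1$ and $n\ge2m+1$. There are a deterministic learner with $\W=\{0,1\}$ and a finitely supported $\cP$ such that the full family has
\[
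\HH_0\ge\Big(\binom nm-1\Big)\log2,
\]
while $\Lambda\le\log2$ for every sequence of requests of size at most $m$.

For ridge regression with one-hot inputs, $m=1$ and $n=6b\ge18$, there is likewise a distribution with $\HH_0\ge(n/6-1)\log2$ and $\Lambda\le\log2$ for every sequence of requests.
\end{proposition}

A uniformly random table shows that a one-bit learner has $\HH_0\le K\log2$. The first construction uses only the $\binom nm$ requests of size exactly $m$, so its value of $\HH_0$ is within one bit of the maximum for that family.

\section{Memorization for Forget-Only Unlearning}\label{sec:mem}

The next proposition takes the place of the chain rule. It turns any procedure that guesses targets one request at a time into a lower bound in terms of $\HH_r$.

\begin{proposition}\label{pp:basis}
Let $Z$ be jointly distributed with $S$, and let $k(\cdot\mid z,u)$ be a Markov kernel into $\W$. Put
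\[
\psi(s,z):=\prod_{u\in\R(s)}k\big(B_r(w(s,u))\mid z,u\big).
\]
\begin{enumerate}
\item[(i)] If $\E\log\psi(S,Z)$ is finite, then $I(Z;S)\ge\HH_r+\E\log\psi(S,Z)$.
\item[(ii)] If $\psi_0,\theta>0$ and $\PP(\psi(S,Z)\ge\psi_0\mid S)\ge\theta$ almost surely, then
\[
I(Z;S)\ge\theta(\HH_r+\log\psi_0)-h(\theta).
\]
\end{enumerate}
\end{proposition}

\subsection{Matching Memorization Bounds}

Call $M$ \emph{$\kappa$-deterministic} if there is a map $M^*$ with $\PP(M=M^*(s)\mid S=s)\ge1-\kappa$ for all $s$. Say that requests have \emph{$q$ candidate targets} if there are tables $G_1,\dots,G_q$ such that, almost surely, $w(S,u)\in\{G_1(u),\dots,G_q(u)\}$ for all $u\in\R(S)$. One can always take $q=|\W|$ when $\W$ is finite.

\begin{theorem}\label{thm:main}
Every $(\alpha,\eps)$-RU scheme with $(r,\eta)$-utility satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $M$ is $\kappa$-deterministic and $\kappa+\beta<1$, then
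\[
I(M;S)\ge(1-\kappa)\big(\HH_{2r}-K\log L\big)-h(\kappa),
\qquad L:=\Big\lfloor\frac{1-\kappa}{1-\kappa-\beta}\Big\rfloor .
\]
In particular, $L=1$ whenever $\kappa+2\beta<1$.
\item[(b)] If $\beta<1/2$, then for arbitrary $M$,
\[
I(M;S)\ge\frac{\HH_{2r}-2\log2}{2t},
\qquad t:=1+\Big\lfloor\frac{\log2K}{c(\beta)}\Big\rfloor,
\quad c(\beta):=\frac12\log\frac1{4\beta(1-\beta)} .
\]
\item[(c)] If $r=0$ and requests have $q\ge2$ candidate targets, then for arbitrary $M$,
\[
I(M;S)\ge\HH_0-K\,\Phi_q(\beta).
\]
\end{enumerate}
Conversely, let $\A$ be deterministic and $\cP$ finitely supported.
\begin{enumerate}
\item[(d)] For every empty-request map, there is an $(\alpha,0)$-RU scheme with $I(M;S)\le\HH_0$. There is also one with deterministic $M$ and $H(M)\le\HH_0+\log(1+\HH_0)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), fix the usual value of $M$. The unlearner's output law can give substantial mass to at most $L$ separated targets. Guessing among them succeeds with probability at least $1/L$, and is certain when $L=1$. For (b), train $t$ independent models and take a majority vote. This answers all $K$ requests with probability at least $1/2$, and multiplies the information by at most $t$. For (c), pass the unlearner's output through a symmetric channel. In each case Proposition~\ref{pp:basis} gives the bound. For (d), store a table that serves $S$, drawn from the optimal $\nu$ of Proposition~\ref{pp:entropy}. Full proofs are in Appendix~\ref{app:mem}.
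\end{proof}

\begin{corollary}\label{cor:main}
For every deterministic learner and finitely supported $\cP$, if $\beta<1/2$, then
\[
\HH_0\le\Mem_{\det}\le\HH_0+\log(1+\HH_0)+1,
\qquad
\frac{\HH_0-2\log2}{2t}\le\Mem\le\HH_0 .
\]
For a possibly randomized learner under the hypotheses of \eqref{eq:rss}, with modes as targets, $\bar\beta<1/3$ implies
\[
I(M;S)\ge(1-\Delta_\A)\HH_0-h(\Delta_\A).
\]
\end{corollary}

\begin{proof}
The first claim combines (a), (b) and (d). For the second, the definition of $\Delta_\A$ includes $u=\emptyset$, so $M=\A(S)$ is $\Delta_\A$-deterministic. Since $\Delta_\A\le\eta\le\beta\le\bar\beta<1/3$, part (a) applies with $L=1$.
\end{proof}

The threshold is sharp. If $\beta\ge1/2$, any one-bit learner can be unlearned with no memory: output a fair coin, and let $\mathcal E$ flip its input with probability $\min\{\eta,1/2\}$. Proposition~\ref{pp:gap} therefore gives a learner for which $\Mem_{\det}$ falls from at least $\binom nm-1$ bits to zero at $\eps=\delta(1/2,\eta)$, for any $0<\eta<1/2$.

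Above the threshold, a deterministic model has penalty $\log L\le\eps+\gamma^{-1}\log\frac1{1-\eta}$ per request, whatever the size of $\W$. In contrast, the penalty in \eqref{eq:rss} cancels the whole entropy sum once $\eps\ge\log(1/\eta)$.

\begin{remark}
Part (c) implies \eqref{eq:rss} for deterministic learners, since $\HH_0\ge\Lambda$ and $\beta\le\bar\beta$. Its proof uses only the average error of each request. It therefore also recovers \eqref{eq:rss} for randomized learners and distinct requests. To see this, append the random retrained models to $S$, which leaves $I(M;S)$ unchanged, take them as targets, and use the error bound $\bar\beta$ of \citet{rss}.
\end{remark}

\subsection{Gaussian Noise and Randomized Learners}

With Gaussian noise in $\mathbb R^d$, the utility radius $r$ is of order $\sigma\sqrt d$. For deterministic trained models, the correct scale does not involve the dimension.

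\begin{theorem}\label{thm:gauss}
Let $\A$ be deterministic, let $\W=\mathbb R^d$ be Euclidean, and let $\mathcal E$ add $N(0,\sigma^2I_d)$ noise. Put $r=\sigma\sqrt{2\eps}$ and $r'=r/\sqrt\alpha$. Every $(\alpha,\eps)$-RU scheme with deterministic $M$ has
\[
I(M;S)\ge\HH_r .
\]
If $\cP$ is finitely supported, some such scheme has $H(M)\le\HH_{r'}+\log(1+\HH_{r'})+1$.
\end{theorem}

A highly randomized learner need not have meaningful targets. We can still compare its reference laws through the Bhattacharyya coefficient $\BC(Q,Q'):=\int\sqrt{dQ\,dQ'}$.

\begin{theorem}\label{thm:kernel}
Let $\A$ be arbitrary and $\cP$ finitely supported. Put $V_i:=Q_{S,U_i}$ and $\mathcal H_i:=(V_{<i},U_{\le i})$. Let $V_i'$ be a conditionally independent copy of $V_i$ given $\mathcal H_i$. Every $(\alpha,\eps)$-RU scheme satisfies
\[
I(M;S)\ge\sum_{i=1}^K\Big(\E\Big[\log\frac1{\E[\BC(V_i,V_i')\mid V_i,\mathcal H_i]}\Big]-\eps\Big)_+ .
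\]
\end{theorem}

This bound needs no utility assumption, no bound on $\Delta_\A$, and no restriction on the size of $\W$. If distinct reference laws are mutually singular, the $i$th term is $(H(V_i\mid\mathcal H_i)-\eps)_+$.

\subsection{Instantiations of Theorem~\ref{thm:main}}

Both examples use the full family of requests of size at most $m$. Their proofs are in Appendix~\ref{app:examples}.

\medskip\noindent\textbf{Canonical threshold learner.}
This learner returns the leftmost positive example. Split $[nq]$ into $n$ consecutive bins of size $q\ge2$. Let $S$ contain one uniformly random point from each bin, drawn independently and labeled positive.

\begin{proposition}[Thresholds]\label{pp:thr}
For $1\le m<n$ and all $\alpha,\eps,\eta$,
\[
\Mem=(m+1)\big(\log q-\Phi_q(\beta)\big).
\]
If $L=\lfloor1/(1-\beta)\rfloor$ divides $q$, then $\Mem_{\det}=(m+1)\log(q/L)$.
\end{proposition}

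Thus part (c), and part (a) with $\kappa=0$, are attained with equality for every value of $\beta$.

\medskip\noindent\textbf{Hard-margin SVM.}
This learner returns the minimum-norm $w\in\mathbb R^d$ with $y\langle w,x\rangle\ge1$ on all examples. Let $d\ge6$, $2\le m\le d/2$, $n=2d$ and $D=\binom dm$. Draw a uniformly random collection $\mathcal C$ of $d$ distinct $m$-subsets of $[d]$. Let $S$ consist of the basis vectors $e_1,\dots,e_d$ and the indicator vectors $\one_C$ for $C\in\mathcal C$, all labeled $+1$. The SVM trained on $S$ is always the all-ones vector, so it carries no information.

\begin{proposition}[Hard-margin SVM]\label{pp:svm}
If $0<\beta<1/2$, then
\[
\Mem_{\det}=\HH_0=H(S)=\log\binom Dd,
\qquad
\frac{\HH_0}{4t}\le\Mem\le\frac{96\,\HH_0}t,
\]
and $\Mem\le4d\,c(\beta)$. Under Gaussian noise with $8m\eps\sigma^2<1$, every $(\alpha,\eps)$-RU scheme with deterministic $M$ also has $I(M;S)=H(S)$.
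\end{proposition}

Part (b) is therefore optimal up to an absolute constant, jointly in $K$ and $\beta$. For constant $\beta$, a deterministic model needs $\Theta(nm\log(n/m))$ bits and a randomized one needs $\Theta(n)$. By part (c), the right side of \eqref{eq:rss} is at most $\Mem$, so it cannot detect this difference.

\section{Related Work and Discussion}\label{sec:related}

The unlearning definition, the use of $I(M;S)$ in this setting, and the threshold and ridge constructions that we adapt are due to \citet{rss}. Storage for unlearning was studied earlier by \citet{ghazi} and \citet{cher}. Our SVM instance is modeled on the halfspace lower bound of the latter, where small deletions reveal hidden parts of the dataset. \citet{bhat} prove a lower bound on the state needed for exact ridge deletion. \citet{cheng} bound the risk of unlearners that have prescribed partial information. These works do not characterize memorization for a general learner.

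Most of our tools come from source coding. Graphs of confusable inputs go back to \citet{wits}, and \citet{ao} relate graph entropy to the entropy of colorings. \citet{basu} treat functions computed up to a tolerance, as in $\HH_r$ with $r>0$. Confusion graphs for many receivers appear in index coding \citep{bbjk,ahlsw} and its functional version \citep{gupta}. The sum $\Lambda$ is an analogue of the acyclic bound for index coding, which is known not to be tight \citep{bkl}. Given this background, the appearance of graph entropy for exact unlearning is natural. Our contribution is to show that it also governs approximate R\'enyi unlearning, and to determine the losses.

Several proof ideas are also borrowed. Storing the index of the first suitable sample is standard in channel simulation \citep{harsha,li}, and majority voting is standard in communication complexity. The randomized SVM scheme is in the spirit of a Bloom filter \citep{bloom}. Theorem~\ref{thm:kernel} combines the chain rule of \citet{rss} with a perturbed form of the Bhattacharyya bound of \citet{kt}.

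Our general upper bounds use a known, finitely supported $\cP$ and need not be computationally efficient. For highly randomized learners we prove only a lower bound. The separation in Proposition~\ref{pp:gap} uses dependent examples from an exponentially large domain, and we do not know how far $\HH_0$ can exceed $\Lambda$ for i.i.d.\ data.

\appendix

\section{Supporting Lemmas}

We use the following standard facts \citep{veh}. The divergence $D_\alpha$ is lower semicontinuous, obeys data processing, and is at least $\KL$. It equals $\alpha\|w-w'\|^2/(2\sigma^2)$ for Gaussians with means $w,w'$ and covariance $\sigma^2I_d$.

We also use the Donsker--Varadhan inequality,
\begin{equation}\label{eq:dv}
\KL(\mu\|\mu')\ge\E_\mu\log\varphi-\log\E_{\mu'}\varphi ,
\end{equation}
valid for $\varphi\ge0$ whenever the right side is defined. Finally, for every law $\mu$,
\begin{equation}\label{eq:golden}
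I(Z;S)\le\E\,\KL\big(\mathrm{law}(Z\mid S)\,\|\,\mu\big).
\end{equation}

\begin{lemma}\label{lem:mono}
If $0\le a\le a'\le b'\le b\le1$, then $\delta(b',a')\le\delta(b,a)$.
\end{lemma}

\begin{proof}
We may assume $a<b$. The affine map sending $a$ to $a'$ and $b$ to $b'$ has slope in $[0,1]$. Its value at $0$ is at least $a'-a\ge0$, and its value at $1$ is at most $b'+1-b\le1$. It therefore describes a binary channel, and data processing applies.
\end{proof}

In particular, $\delta(b,\min\{\eta,b\})\le\eps$ for every $b\le\beta$.

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Let $b$ and $a\le\eta$ be the masses that $T_{s,u}$ and $Q_{s,u}$ put outside the ball. Data processing gives $\delta(b,a)\le\eps$. If $b>\eta$, then $\delta(b,\eta)\le\eps$ by Lemma~\ref{lem:mono}. In either case $b\le\beta$.

If $\eta=0$, then $\beta=0$ and the remaining claims are immediate. Otherwise, keep one term from each of the two R\'enyi divergences in $\delta(\beta,\eta)\le\eps$. This shows that $\beta^\alpha\eta^{1-\alpha}$ and $(1-\eta)^\alpha(1-\beta)^{1-\alpha}$ are both at most $e^{(\alpha-1)\eps}$. Rearranging gives the claims.
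\end{proof}

\begin{lemma}[Storing a table]\label{lem:store}
Let $\cP$ be finitely supported. A table that $r$-serves $S$ can be recovered from a state $M$ with $I(M;S)\le\HH_r$. It can also be recovered from a deterministic state with $H(M)\le\HH_r+\log(1+\HH_r)+1$.
\end{lemma}

\begin{proof}
Let $\nu$ be optimal in Proposition~\ref{pp:entropy}(b), and let $v(s)$ be the $\nu$-probability of $r$-serving $s$. Given $S=s$, draw $M$ from $\nu$ conditioned on $r$-serving $s$. By \eqref{eq:golden}, $I(M;S)\le\E\log(1/v(S))=\HH_r$.

For the deterministic state, draw $F_1,F_2,\dots$ independently from $\nu$. Let $N(s)$ be the first index whose table $r$-serves $s$. It is geometric with mean $1/v(s)$, so $\E\log N(S)\le\HH_r$ by Jensen's inequality. Fix a sequence of tables for which this inequality holds with the expectation over $S$ alone, and store $M=N(S)$.

If $\HH_r=0$, then $M$ is constant. Otherwise, set $\lambda=1+1/\HH_r$. Comparing the law of $M$ with the law $j^{-\lambda}/\zeta(\lambda)$ on the positive integers gives
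\[
H(M)\le\lambda\HH_r+\log\zeta(\lambda)\le\HH_r+1+\log(1+\HH_r),
\]
because $\zeta(\lambda)\le1+1/(\lambda-1)$.
\end{proof}

In every upper bound, a dataset outside the support of $\cP$ is stored whole and unlearned by retraining and applying $\mathcal E$. The guarantee then holds for all datasets, and $I(M;S)$ is unaffected.

\section{Deferred Proofs from Section~\ref{sec:entropy}}

\begin{proof}[Proof of Proposition~\ref{pp:entropy}]
(a) Let $p_i$ be the conditional probability of the observed value of $W_i$ given $(W_{<i},U_{\le i})$. For a table $F$, put $X_i=\one\{W_i=F(U_i)\}/p_i$. Then $\E[X_i\mid W_{<i},U_{\le i}]\le1$, and $X_1,\dots,X_{i-1}$ are functions of the conditioning variables. Hence $\E\prod_iX_i\le1$.

It follows that $\min\{N,\prod_ip_i^{-1}\}$ is a $0$-certificate for each $N\ge1$. Its expected logarithm increases to $\Lambda$ as $N\to\infty$.

(b) Only finitely many subsets of the support arise as the set served by a table, and every dataset is served by some table. So the minimum is finite and attained. Let $\nu$ attain it, and let $v(s)>0$ be the probability of serving $s$. For any table $F$, differentiating the objective along $(1-x)\nu+x\delta_F$ at $x=0$ gives
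\[
\E\big[\one\{F\text{ $r$-serves }S\}/v(S)\big]\le1.
\]
Thus $1/v$, extended by $1$ off the support, is a certificate, and $\HH_r$ is at least the minimum.

Conversely, averaging the condition on any certificate $a$ over $F\sim\nu$ gives $\E[a(S)v(S)]\le1$. By Jensen's inequality, $\E\log a(S)\le\E\log(1/v(S))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:gap}]
Put $\ell=\binom nm$ and choose a prime $p\ge3\ell2^\ell$, so that $p>n$. For each polynomial $f$ over $\mathbb F_p$ of degree at most $m$, let $s_f=\{(i,f(i)):i\in[n]\}$. Let $\cP$ be uniform on these $p^{m+1}$ datasets.

Choose bits $\chi(f,J)$ for all $f$ and all $m$-subsets $J\subseteq[n]$. The learner outputs $\chi(f,J)$ on $\{(i,f(i)):i\notin J\}$, and $0$ on every other dataset. This is well defined because $n-m\ge m+1$ points determine $f$.

Take the bits to be independent and uniform. There are $\ell p^m$ possible requests of size $m$, and so $2^{\ell p^m}$ tables on them. A fixed table answers all such requests of $s_f$ correctly with probability $2^{-\ell}$, independently over $f$. Put $\mu=p^{m+1}2^{-\ell}$. By the Chernoff bound, the table succeeds on at least $2\mu$ datasets with probability at most $e^{-\mu/3}\le e^{-\ell p^m}$. A union bound gives a choice of $\chi$ for which every table serves at most a $2^{1-\ell}$ fraction of the datasets. Hence $\HH_0\ge(\ell-1)\log2$.

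Now take any sequence of requests. Requests of size less than $m$ have target $0$. Let $\tau$ be the first index with $|U_\tau|=m$, or $\infty$ if there is none. A later request of size $m$ either equals $U_\tau$, in which case its target is already known, or together with $U_\tau$ reveals $m+1$ points and hence $f$. So $W_i$ is a function of $(W_{<i},U_{\le i})$ outside the event $\{\tau=i\}$, which is determined by $U_{\le i}$. Therefore
\[
\Lambda\le\sum_i\PP(\tau=i)\log2\le\log2 .
\]

For ridge regression with penalty $\lambda>0$, the coefficient of a category is its label sum divided by $\lambda$ plus its count. Take the bits $\chi(f,i)$ constructed above for $m=1$ and $b$ points. Assign two categories $j,j'$ to each pair $(i,y)\in[b]\times\mathbb F_p$. For each $i$, the dataset of $f$ has a block that uses the two categories of $(i,f(i))$. It contains $1+\chi(f,i)$ copies of each of $(e_j,\pm1)$ and $2-\chi(f,i)$ copies of each of $(e_{j'},\pm1)$. Thus $n=6b$ and the fitted vector is zero.

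Deleting $(e_j,\pm1)$ gives the target $\mp e_j/(1+2\chi(f,i)+\lambda)$, and deleting $(e_{j'},\pm1)$ gives $\mp e_{j'}/(3-2\chi(f,i)+\lambda)$. So every singleton request identifies a pair $(i,f(i))$, and its target is then equivalent to the bit $\chi(f,i)$. A table serving this dataset therefore yields a binary table serving $s_f$, which gives $\HH_0\ge(b-1)\log2$. After the first nonempty request, a further request either lies in the same block and has a known target, or determines $f$. As before, $\Lambda\le\log2$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:mem}}\label{app:mem}

\begin{proof}[Proof of Proposition~\ref{pp:basis}]
Let $a$ be an $r$-certificate. We first show that
\begin{equation}\label{eq:soft}
\E_{S\sim\cP}[a(S)\psi(S,z)]\le1\qquad\text{for every fixed }z.
\end{equation}
If there are countably many requests, draw $F(u)\sim k(\cdot\mid z,u)$ independently for each $u$. This table $r$-serves $s$ with probability $\psi(s,z)$, so averaging the certificate condition gives \eqref{eq:soft}.

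In general, write $k(\cdot\mid z,u)$ as the law of $g(u,\xi)$, with $\xi$ uniform on $[0,1]$. Take a refining sequence of finite measurable partitions of the request space that separates points. Define a random table $F_j$ from $g$ by using one independent copy of $\xi$ for each cell of the $j$th partition. For fixed $s$ and all large $j$, the elements of $\R(s)$ lie in different cells, so $F_j$ serves $s$ with probability $\psi(s,z)$. Fatou's lemma gives \eqref{eq:soft}.

For (i), apply \eqref{eq:dv} to the joint law of $(S,Z)$ and the product of its marginals, with $\varphi=a\psi$. By \eqref{eq:soft}, $I(Z;S)\ge\E\log a+\E\log\psi$. Take the supremum over $a$.

For (ii), the case $\theta=1$ follows from (i). Otherwise use $\varphi=\theta a\psi+1-\theta$, whose mean under the product law is again at most $1$. Given $S=s$, we always have $\varphi\ge1-\theta$, and with probability at least $\theta$ we have $\varphi\ge\theta a(s)\psi_0+1-\theta$. Hence
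\begin{align*}
\E[\log\varphi\mid S=s]
&\ge\theta\log\big(\theta a(s)\psi_0+1-\theta\big)+(1-\theta)\log(1-\theta)\\
&\ge\theta\log\big(a(s)\psi_0\big)-h(\theta).
\end{align*}
Average over $s$ and take the supremum over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an enumeration of $\W_0$. Write the unlearner as a deterministic map $\Ab(M,u;\xi)$ with an independent seed $\xi$, so that $I(M,\xi;S)=I(M;S)$.

\medskip\noindent\emph{Part (a).}
Put $p=1-\beta/(1-\kappa)>0$, so that $L=\lfloor1/p\rfloor$. Call $x\in\W_0$ \emph{heavy} for $(z,u)$ if $\Ab(z,u)\in B_r(x)$ with probability at least $p$. Given $S=s$, the state $M^*(s)$ occurs with probability at least $1-\kappa$, and the total error is at most $\beta$ by Lemma~\ref{lem:beta}. The error from the state $M^*(s)$ is therefore at most $\beta/(1-\kappa)$. That is, $w(s,u)$ is heavy for $(M^*(s),u)$ whenever $u\in\R(s)$.

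For each $(z,u)$, go through the heavy points in order, keeping a point if it is more than $2r$ from all points kept so far. The kept points have disjoint $r$-balls, each of probability at least $p$, so there are at most $L$ of them. Every heavy point is within $2r$ of a kept one.

Let $k(\cdot\mid z,u)$ be uniform on the kept points, or a fixed point mass if there are none. At radius $2r$ we get $\psi(s,M^*(s))\ge L^{-K}$. Apply Proposition~\ref{pp:basis}(ii) with $Z=M$, $\theta=1-\kappa$ and $\psi_0=L^{-K}$.

\medskip\noindent\emph{Part (b).}
Let $Z$ consist of $t$ copies of $(M,\xi)$ that are independent given $S$. Then $I(Z;S)\le t\,I(M;S)$. On request $u$ the copies produce $t$ outputs. Let $k$ be the point mass at the first $x\in\W_0$ whose $r$-ball contains more than half of them, or at a fixed point if there is no such $x$.

Suppose more than half of the outputs lie in $B_r(w(s,u))$. Then $x$ exists, and the two majorities share an output, so $x\in B_{2r}(w(s,u))$. By Lemma~\ref{lem:beta} and the Chernoff bound, the supposition fails with probability at most
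\[
\big(4\beta(1-\beta)\big)^{t/2}=e^{-t\,c(\beta)}\le\frac1{2K}.
\]
A union bound shows that, given $S$, we have $\psi=1$ at radius $2r$ with probability at least $1/2$. Proposition~\ref{pp:basis}(ii) gives $t\,I(M;S)\ge\frac12\HH_{2r}-\log2$.

\medskip\noindent\emph{Part (c).}
Take $Z=(M,\xi)$ and $\tilde\beta=\min\{\beta,1-1/q\}$. Let $j$ be the first index with $G_j(u)=\Ab(M,u;\xi)$, or $j=1$ if there is none. Let $k$ put mass $1-\tilde\beta$ on $G_j(u)$ and mass $\tilde\beta/(q-1)$ on each other entry of the list.

If $e\le\beta$ is the probability of missing the target of $U_i$, then
\[
\E\Big[\log\frac1{k(\{w(S,U_i)\}\mid Z,U_i)}\Big]
\le(1-e)\log\frac1{1-\tilde\beta}+e\log\frac{q-1}{\tilde\beta}
\le\Phi_q(\beta).
\]
For the last step, the middle expression is nondecreasing in $e$, and is constant when $\tilde\beta=1-1/q$. When $\beta=0$ we have $e=0$ and omit the second term. Summing over $i$ gives $\E\log\psi\ge-K\Phi_q(\beta)$, and Proposition~\ref{pp:basis}(i) applies.

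\medskip\noindent\emph{Part (d).}
Store a table $F$ that $0$-serves $S$, using Lemma~\ref{lem:store}, and answer $u$ with $\mathcal E(F(u))$. Then $T_{s,u}=Q_{s,u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $F_z(u)$ be the mean of $\Ab(z,u)$, or zero if the mean does not exist. Fix $s$ and $u\in\R(s)$, and write $w=w(s,u)$. Since $M=M^*(s)$, the law of $\Ab(M^*(s),u)$ is $T_{s,u}$, and $\KL(T_{s,u}\|N(w,\sigma^2I_d))\le\eps$.

Inequality \eqref{eq:dv} with $\varphi(x)=e^{\|x\|}$ shows that $T_{s,u}$ has a mean. With $\varphi(x)=e^{\langle\lambda,x-w\rangle}$ it gives
\[
\langle\lambda,F_{M^*(s)}(u)-w\rangle\le\eps+\sigma^2\|\lambda\|^2/2 .
\]
Taking $\lambda=(F_{M^*(s)}(u)-w)/\sigma^2$ yields $\|F_{M^*(s)}(u)-w\|\le\sigma\sqrt{2\eps}=r$. So $F_M$ $r$-serves $S$. Apply Proposition~\ref{pp:basis}(i) with $k$ the point mass at $F_z(u)$.

For the upper bound, use Lemma~\ref{lem:store} to store deterministically a table $F$ that $r'$-serves $S$. Answer $u$ with $\mathcal E(F(u))$. The divergence is at most $\alpha r'^2/(2\sigma^2)=\eps$.
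\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $\overline W_i=\Ab(M,U_i)$. The chain rule and data processing give
\[
I(M;S)\ge I(M;U_{\le K},V_{\le K})\ge\sum_iI(M;V_i\mid\mathcal H_i)\ge\sum_iI(\overline W_i;V_i\mid\mathcal H_i).
\]
Fix $i$, condition on a value of $\mathcal H_i$, and drop the index. Let $T_v$ be the law of $\overline W$ given $V=v$, and let $\bar T=\E T_V$. The law $T_v$ is a mixture of laws $T_{s,u}$ with $Q_{s,u}=v$, so $\KL(T_v\|v)\le\eps$ by convexity.

Identify these finitely many laws with their densities under a common measure. Jensen's inequality gives
\[
\KL(T_v\|\bar T)+\KL(T_v\|v)=-2\,\E_{T_v}\log\frac{\sqrt{\bar Tv}}{T_v}\ge-2\log\BC(v,\bar T).
\]
Thus $I(\overline W;V)\ge-2\,\E\log\BC(V,\bar T)-\eps$.

Put $b(v)=\E\,\BC(v,V')$. By Jensen's inequality and then Cauchy--Schwarz,
\[
\E\log\frac{\BC(V,\bar T)}{\sqrt{b(V)}}
\le\log\int\sqrt{\bar T}\ \E\sqrt{\frac V{b(V)}}
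\le\frac12\log\E\frac{\BC(V,V')}{\sqrt{b(V)b(V')}}\le0 .
\]
The last step uses $1/\sqrt{bb'}\le\frac12(1/b+1/b')$ and $\E[\BC(V,V')/b(V)]=1$. Hence $I(\overline W;V)\ge\E\log(1/b(V))-\eps$. Average over $\mathcal H_i$ and use the nonnegativity of each conditional mutual information.
\end{proof}

\subsection{Proofs of the Instantiations}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{pp:thr}]
Let $x_j$ be the point in bin $j$. The target of $u$ is $x_{j(u)}$, where $j(u)\le m+1$ is the first bin that $u$ does not meet. Requests therefore have $q$ candidate targets.

For the lower bounds, use only the $m+1$ requests $\{x_1,\dots,x_{i-1}\}$ for $i\in[m+1]$. Their entropy sum is $(m+1)\log q$. Both bounds follow from Proposition~\ref{pp:entropy}(a) and parts (c) and (a) of Theorem~\ref{thm:main}.

For the randomized upper bound, let $\tilde\beta=\min\{\beta,1-1/q\}$. For each $j\le m+1$, independently store $y_j$, which equals $x_j$ with probability $1-\tilde\beta$ and is otherwise uniform on the rest of bin $j$. Answer $u$ with $y_{j(u)}$. Let $\mathcal E$ be the same channel within each bin, with error $\min\{\eta,\tilde\beta\}$. Both laws are uniform on the incorrect points of the bin, so their divergence is $\delta(\tilde\beta,\min\{\eta,\tilde\beta\})\le\eps$. The information is $(m+1)(\log q-\Phi_q(\beta))$.

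For the deterministic upper bound, split each bin into cells of $L$ points and store the cells of $x_1,\dots,x_{m+1}$. Answer $u$ with a uniform point from the cell of $x_{j(u)}$. Let $\mathcal E$ be the symmetric channel within each cell, with error $\min\{\eta,1-1/L\}$. Since $1-1/L\le\beta$, the divergence is again at most $\eps$. The information is $(m+1)\log(q/L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:svm}]
\emph{Targets.}
Let $E\subseteq[d]$ index the basis vectors deleted by $u$. The minimum-norm solution of the remaining constraints $w_j\ge1$, $j\notin E$, is $\one_{E^c}$. It satisfies the constraint of $C\in\mathcal C$ unless $C\subseteq E$. As $|E|\le m$, this exception requires $C=E$, and then $u$ consists of exactly these $m$ basis vectors. In that case, adding the constraint $\sum_{j\in E}w_j\ge1$ gives the solution $\one_{E^c}+\one_E/m$, which satisfies all the other constraints. Thus
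\[
w(S,u)=\one_{E^c}+\frac{\one\{E\in\mathcal C\}}m\,\one_E .
\]

\emph{Deterministic models.}
Two different collections $\mathcal C$ disagree on some $m$-set, and the corresponding shared request has targets at distance $1/\sqrt m$. If $2r<1/\sqrt m$, a table therefore $r$-serves at most one dataset in the support. The constant $\binom Dd$ is then a certificate, and Proposition~\ref{pp:entropy}(b) gives $\HH_r=\log\binom Dd=H(S)$. The claims about deterministic $M$ follow from Theorems~\ref{thm:main}(a) and~\ref{thm:gauss}, together with $I(M;S)\le H(S)$.

\emph{A randomized model.}
For each $m$-set $E$, store an independent bit $Y_E$ that differs from $\one\{E\in\mathcal C\}$ with probability $\beta$. Answer with $\one_{E^c}+Y_E\one_E/m$ if $|E|=m$, and with $\one_{E^c}$ otherwise. For each $m$-set $E$, let $\mathcal E$ swap $\one_{E^c}$ and $\one_{E^c}+\one_E/m$ with probability $\eta$, and let it fix all other vectors. The divergence is either $0$ or $\delta(\beta,\eta)\le\eps$.

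Apply \eqref{eq:golden} with $\mu=\Ber(\beta)^{\otimes D}$. Only the $d$ members of $\mathcal C$ contribute. Writing $x=1-2\beta$,
\[
I(M;S)\le d\,x\log\frac{1+x}{1-x}
=d\sum_{j\ge1}\frac{2x^{2j}}{2j-1}
\le4d\sum_{j\ge1}\frac{x^{2j}}{2j}=4d\,c(\beta).
\]

\emph{Comparison with $\HH_0/t$.}
Since $m\ge2$ and $d/m\ge2$,
\[
2K\le2(2ed/m)^m\le(8d/m)^m\le(d/m)^{4m}\le D^4 .
\]
Also $D\ge\binom d2\ge d^{3/2}$, because $d\ge6$. Hence
\[
\HH_0\ge d\log(D/d)\ge\frac d3\log D\ge\frac d{12}\log2K .
\]
Combining this with the scheme above and with $\Mem\le\HH_0$ gives
\[
\Mem\le\HH_0\min\Big\{1,\frac{48\,c(\beta)}{\log2K}\Big\}\le\frac{96\,\HH_0}t,
\]
where we used $t\le2\max\{1,\log(2K)/c(\beta)\}$. Finally, $\HH_0\ge6\log(5/2)>4\log2$, so Theorem~\ref{thm:main}(b) gives $\Mem\ge\HH_0/(4t)$.
\end{proof}

\end{document}
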